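# Approximation Thresholds for the $k$-Product Uncapacitated Facility Location Problem with Facility Types and Fixed $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the $k$-product uncapacitated facility location problem with facility types, sites and clients lie in a metric space. Each site has a menu of facility types, and a type supplies a subset of $k$ products at its own opening cost. Each client orders a basket of products and is either served in full or rejected at a penalty. We determine how the best approximation ratio for fixed $k$ grows with $k$, provided that rejection is not allowed or that every basket is a single product. If a site may open only one type, the best ratio is $\Theta(\log k)$. If it may open several, which is the multicommodity facility location problem, the best ratio is $(1+o(1))\ln\ln k$, whereas the known guarantee was $O(\log k)$. The algorithms are randomized and run in expected time $2^{k^{O(1)}}$ times a polynomial in the input length. The lower bounds are NP-hardness results for every sufficiently large fixed $k$. For fixed $k$ and $q$ distinct baskets, we also obtain the ratio $O(\log(kq))$ with penalties and $O(\log(q+1))$ without them. The latter is an absolute constant when all clients order the same products.

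**Keywords** $k$-product · Facility location · Facility type · Penalty · Approximation algorithm · Hardness of approximation

**Mathematics Subject Classification** 90B80 · 68W25 · 68Q17

## 1 Introduction

A facility location problem asks for a balance between the cost of opening facilities and the cost of reaching the clients from them. For one product and metric service costs, its approximability is now understood. Shmoys et al. [1] obtained the first constant ratio, Guha and Khuller [2] proved the lower bound $1.463\ldots$, and Li [3] reached 1.488. The recent work of OpenAI [4] and of Hajiaghayi et al. [5] matches the lower bound.

In the $k$-product problem, studied by Klincewicz et al. [6], every client needs $k$ products and every site can supply one. Huang and Li [7] gave a $(2k+1)$-approximation algorithm for the metric case. This case is contained in the data placement problem, which has the ratios 10, 8 and $1+2e$ of Baev et al. [8], Swamy [9] and Etesami [10]. These results depend on the products occupying separate slots of equal size. For objects of unequal sizes, the algorithm in [8] exceeds the storage limits of the sites.

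A plant usually makes several products, and its cost depends on the combination. Lee [11] and Mazzola and Neebe [12] expressed this, in a capacitated setting, by a choice of *facility type*. If a site may open several types, one obtains the multicommodity facility location problem of Ravi and Sinha [13]. Their ratio is logarithmic in the size of the largest type, so it is $O(\log k)$ in general. Shmoys et al. [14] obtained a constant for installation costs satisfying an ordering condition. The logarithmic lower bound in [13] comes from set cover with one product for each element, so it requires $k$ to grow with the input. If a site may open only one type, we know of no earlier guarantee that is independent of the size of the network and allows arbitrary types and demands.

Penalties for unserved clients were introduced by Charikar et al. [15]. Yang and Luo [16] added them to the $k$-product problem and gave a $(2k+1)$-approximation algorithm that is polynomial for fixed $k$. They asked whether the ratio can be made independent of $k$. A notable feature of their algorithm is that it drops the constraint of one facility per site from the relaxation and recovers it during the rounding.

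We study their question, again for fixed $k$, for the $k$-product uncapacitated facility location problem with facility types ($k$-PUFLPFT). In this model the constraint of one facility per site changes the answer exponentially. Our results are as follows.

1. Suppose that there are no penalties, or that every client orders one product. With one type per site, the ratio $O(\log k)$ is achievable (Theorem 2). It is NP-hard to beat a ratio $\Omega(\log k)$, even if each type has at most two products (Theorem 4).
2. Under the same assumption, but with several types allowed at a site, the expected ratio $\ln\ln k+O(1)$ is achievable (Theorem 3). It is NP-hard to beat $(1-o(1))\ln\ln k$ (Theorem 5).
3. Suppose that the clients order $q$ distinct baskets. Without penalties we obtain $O(\log(q+1))$, whatever $k$ and the types are. With penalties we obtain $O(\min\{\log(kq),\sqrt{k\log k}\})$ (Theorem 2).

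All algorithms are randomized and take expected polynomial time for fixed $k$. The lower bounds hold for all sufficiently large fixed $k$. For the problem of [16] itself, the third result replaces $2k+1$ by $O(\log k)$. Our lower bounds do not apply to that special case, and we do not claim that $O(\log k)$ is optimal for it.

A tree embedding [17] followed by dynamic programming would lose a factor logarithmic in the number of points. Our main step removes this dependence. We select a family of balls over which dynamic programming is exact, such that every ball of radius $r$ has an equally promising substitute in the family at expected distance $O(r\log k)$. The family is obtained by random cuts at all scales. A sparse set of balls, called anchors, is never cut and provides the substitutes for the others.

Several ingredients come from earlier work. Selecting balls greedily goes back to [1], and Etesami [10] does so at every scale while writing the service cost as an integral. The random cut is that of Călinescu et al. [18]. The ellipsoid method is used in the round-or-cut manner of [19, 20]. Theorem 3 uses cost scaling and augmentation [5, 21], and Abbasi et al. [22] similarly turned a logarithmic embedding loss into a doubly logarithmic ratio. Theorem 5 uses the set cover reduction of Feige [23], whose bounded-size form is due to Trevisan [24].

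Section 2 formulates the problem. Sections 3 and 4 give the algorithms for one type and for several types per site. Section 5 proves the lower bounds, and Sect. 6 lists the remaining questions.

## 2 The Formulation for the $k$-PUFLPFT

Let $I$ be the set of sites, $J$ the set of clients and $[k]=\{1,\ldots,k\}$ the set of products, with $k\geqslant2$. Site $i$ has a menu $\mathcal T_i$ of subsets of $[k]$, called types, and opening $T\in\mathcal T_i$ costs $f_{iT}$. Client $j$ has a nonempty basket $D_j\subseteq[k]$, a weight $w_j$ and a penalty $e_j$. The number of distinct baskets is $q$. We make the following assumptions:

(a) $f_{iT}\geqslant0$, $w_j>0$ and $e_j\in[0,\infty]$, and all finite data are rational;

(b) the distance $c$ on $V=I\cup J$ is a metric, except that distinct points may be at distance zero;

(c) all distances are integers, which is arranged by scaling all costs;

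(d) some solution has finite cost.

Let $y_{iT}$ indicate that type $T$ is opened at $i$, let $x_{ljiT}$ indicate that it supplies product $l\in T$ to client $j$, and let $z_j$ indicate that $j$ is rejected. If $e_j=\infty$, then $z_j$ is fixed at zero. The problem is

$$\text{(P)}\quad\min\ \sum_{i,T}f_{iT}y_{iT}+\sum_{j\in J}\sum_{l\in D_j}\sum_{i,\,T\ni l}w_jc(i,j)x_{ljiT}+\sum_{j\in J}e_jz_j \tag{1}$$

$$\text{s.t.}\quad\sum_{i,\,T\ni l}x_{ljiT}+z_j=1,\quad\forall j\in J,\ l\in D_j;\tag{2}$$

$$x_{ljiT}\leqslant y_{iT},\quad\forall l,j,i,T;\tag{3}$$

$$\sum_{T\in\mathcal T_i}y_{iT}\leqslant1,\quad\forall i\in I;\tag{4}$$

$$x_{ljiT},\,y_{iT},\,z_j\in\{0,1\}.\tag{5}$$

Removing (4) gives the *non-exclusive* $k$-PUFLPFT. An instance has *no penalties* if every $e_j$ is infinite. A client can then be split into one client per product, so arbitrary demands for each client and product are covered. The problem of [16] is the case in which all types are singletons, $D_j=[k]$ and $w_j=1$.

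A *plan* $S$ assigns to each site $i$ a set $S_i\in\mathcal T_i\cup\{\varnothing\}$, where $\varnothing$ costs nothing. Let $F(S)$ be its opening cost, and let $d_l(j,S)$ be the distance from $j$ to the nearest site supplying $l$, or $\infty$ if there is none. Then (P) asks to minimize $F(S)+C(S)$, where

$$C(S)=\sum_{j\in J}\min\Big\{e_j,\ w_j\sum_{l\in D_j}d_l(j,S)\Big\}.$$

## 3 Approximation Algorithm for the $k$-PUFLPFT

The algorithm works with a second formulation. Let $B(v,r)=\{v'\in V:c(v,v')\leqslant r\}$, and let $P_S(Y)=\bigcup_{i\in Y\cap I}S_i$ be the set of products available in $Y\subseteq V$. We are given $Q$ functions

$$g_1,\ldots,g_Q:2^{[k]}\to\{0,1,\ldots,k\},$$

each nonincreasing under inclusion. We are also given a list of *requests* $(v,a,w,R)$, each with a point $v\in V$, an index $a\in[Q]$, a rational weight $w>0$ and a rational horizon $R>0$. For $\beta\geqslant1$, put

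$$\Phi_\beta(S)=\sum_{(v,a,w,R)}w\int_0^R g_a\big(P_S(B(v,s/\beta))\big)\,\mathrm ds.\tag{6}$$

For example, if $g_a$ indicates that product $l$ is missing, the request contributes $w\min\{R,\beta d_l(v,S)\}$. The objective is $F+\Phi_1$, and $\Phi_\beta$ is the cost of the requests when all distances are stretched by $\beta$.

A number is *dyadic* if it equals $2^t$ for an integer $t$, and $\log$ has base 2. By repeating a function, we may assume that $Q\geqslant2$ is dyadic. Let $\sigma\geqslant 1$ be the least dyadic number with $\sigma\geqslant400\log(Q\sigma)$, and set

$$K=Q\sigma,\quad\kappa=\log K,\quad\gamma=1-\frac1\kappa,\quad M=\kappa Q^4,\quad\beta=\lceil3\sigma+2+1024(1+\ln M)\rceil.$$

Then $\kappa\geqslant5$, $\sigma\geqslant400\kappa$, $K^{1-\gamma}=2$ and $\beta=O(\log Q)$.

Let $r_0$ be the largest dyadic number such that $(\sigma+K+2)r_0<1$ and $\beta r_0<R$ for all requests. The *radii* of a request are the dyadic $r$ with $r_0\leqslant r<R/\beta$.

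A *probe* is a triple $p=(v,a,r)$ with $v\in V$, $a\in[Q]$ and $r$ a radius of some request. It has center $v_p=v$, radius $r_p=r$, ball $B_p=B(v,r)$ and *kind* $(a,r)$. The distance between two probes is that between their centers. The number $n$ of probes is polynomial in the input length. Each plan $S$ gives a vector $g(S)\in\{0,\ldots,k\}^n$ with coordinates $g_p(S)=g_a(P_S(B_p))$.

The first procedure receives a vector $u\geqslant0$, to be read as a guess of $g(O)$ for a good plan $O$.

**Algorithm D**

**Step 1** Order the probes of each kind by nondecreasing $u_p$. Write $p'\preceq p$ if they have the same kind and $p'$ is not later than $p$. Scan each kind $(a,r)$ in order, and put a probe into $\mathcal N$ if no earlier member of $\mathcal N$ of that kind is within $\sigma r$ of it. Select $\mathcal C\subseteq\mathcal N$ by scanning $\mathcal N$ in the same way with the distance $Kr$.

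**Step 2** Mark each probe of $\mathcal N$ independently with probability $Q^{-2}$. A marked probe of radius $r$ is *isolated* if no other marked probe of radius $r$ is within $\sigma r/2$ of it. The *anchors* are the isolated marked probes and the members of $\mathcal C$.

**Step 3** For $p\in\mathcal N$, let $\Gamma_p$ be the least dyadic $\Gamma\in[\sigma r_p,Kr_p]$ such that at least $Q^3$ probes $p'\preceq p$ of $\mathcal N$ are within $\Gamma$ of $p$. If there is no such $\Gamma$, let $\Gamma_p=Kr_p$. Define the *range* of $p$ by

$$\Delta_p=\begin{cases}Kr_p,&p\in\mathcal C,\\ \sigma r_p,&p\text{ is any other anchor},\\ \Gamma_p,&\text{otherwise}.\end{cases}$$

The *length* $\lambda_p$ is zero for an anchor. For any other probe it is $r_p^\gamma$ rounded up to a dyadic number.

**Step 4** For each range $\Delta$ that occurs, perform the following experiment. Let $G_\Delta$ be the graph on the probes of $\mathcal N$ with range at most $\Delta$, in which two probes are adjacent if their balls meet. Let $\delta(p',p)$ be the least total length of the vertices of a path from $p'$ to $p$ in $G_\Delta$, ends included. The *terminals* are the probes of range exactly $\Delta$.

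Let $H$ be $\Delta^\gamma/32$ rounded down to a dyadic number. Choose $\theta\in(0,H]$ and an order of the terminals, independently and uniformly. A terminal $p'$ *reaches* $p$ if $\delta(p',p)-\lambda_p<\theta$. If $p$ is reached, take the first terminal $p'$ that reaches it. Assign $p$ to $p'$ if $\delta(p',p)<\theta$, and *cut* $p$ otherwise.

**Step 5** Let $\mathcal K$ consist of the probes of $\mathcal N$ that are cut in no experiment. It contains all anchors, since they have length zero. Define a *substitute* $\pi(p)\in\mathcal K$ for every probe:

- If $p\in\mathcal K$, then $\pi(p)=p$.
- If $p\in\mathcal N\setminus\mathcal K$, then $\pi(p)$ is a nearest anchor $p'\preceq p$.
- If $p\notin\mathcal N$, then $\pi(p)=\pi(p')$ for the first $p'\preceq p$ of $\mathcal N$ within $\sigma r_p$ of $p$.

**Step 6** For dyadic $\Delta\geqslant r_0$, let $\Pi_\Delta$ be the finest partition of $V$ in which each ball $B_p$ with $p\in\mathcal K$ and $\Delta_p\leqslant\Delta$ lies inside one block. For $p\in\mathcal K$, let $E_p$ be the union of the blocks of $\Pi_{r_p}$ that meet $B_p$.

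All positive lengths are dyadic, so polynomially many bits of $\theta$ suffice. We now analyze this procedure.

**Lemma 1** *Let $\Delta$ be dyadic and let $Y\subseteq V$ have diameter at most $\Delta/2$. At most $Q^3$ probes of each kind in $\mathcal N$ have their center in $Y$ and range at least $\Delta$. Moreover, at most $\kappa Q$ kinds contain a probe with $r_p<\Delta\leqslant\Delta_p$.*

**Proof** Fix a kind of radius $r$. If $\Delta\leqslant2\sigma r$, at most one of its probes in $\mathcal N$ has its center in $Y$. If $\Delta>Kr$, none has range at least $\Delta$.

In the remaining case, each probe counted belongs to $\mathcal C$ or is not an anchor. At most one belongs to $\mathcal C$. If $Q^3$ of them were not anchors, the last of these would have $\Delta_p=\Gamma_p\leqslant\Delta/2$, a contradiction.

For the second claim, note that $\Delta/K\leqslant r_p<\Delta$ leaves $\kappa$ possible radii. $\square$

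Anchors of arbitrarily many radii have length zero, so a short path might conceivably travel far. The exponent $\gamma<1$ prevents this.

**Lemma 2** *If a simple path in $G_\Delta$ has length at most $\Delta^\gamma/32$, then the union of its balls has diameter at most $\Delta/8$.*

**Proof** Let $\rho_1,\rho_2,\ldots$ be the radii along the path, and let $W=\sum_h\rho_h^\gamma$.

Divide the anchors of radius $r$ into $Q+1$ families: the members of $\mathcal C$ of each kind, and all remaining anchors. The members of a family $\mathcal A$ have a common range $\Delta_{\mathcal A}\leqslant Kr$, and they are more than $\Delta_{\mathcal A}/2$ apart. Also,

$$\sum_{\mathcal A}\frac1{\Delta_{\mathcal A}}=\frac{Q}{Kr}+\frac1{\sigma r}=\frac2{\sigma r}.$$

Suppose that two successive members of $\mathcal A$ on the path have positions $h'<h''$. Their distance is at most $2\sum_{h'<h\leqslant h''}\rho_h$. Hence

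$$\sum_{h'<h\leqslant h''}\min\{\rho_h,Kr\}\geqslant\Delta_{\mathcal A}/4.$$

If $\mathcal A$ occurs on the path at all, then $\Delta_{\mathcal A}\leqslant\min\{\Delta,Kr\}$, and this accounts for its first member. Summing over the families, the number $n_r$ of anchors of radius $r$ on the path satisfies

$$n_r\leqslant\frac2{\sigma r}\Big(\min\{\Delta,Kr\}+4\sum_h\min\{\rho_h,Kr\}\Big).\tag{7}$$

For dyadic $\rho$, split the following sum at $r=\rho/K$. Using $K^{1-\gamma}=2$, $1-2^{-1/\kappa}\geqslant1/(2\kappa)$ and $\gamma\geqslant4/5$, we obtain

$$\sum_{r\text{ dyadic}}r^{\gamma-1}\min\{\rho,Kr\}=\frac{2\rho^\gamma}{1-2^{-1/\kappa}}+\frac{2\rho^\gamma}{2^\gamma-1}\leqslant(4\kappa+3)\rho^\gamma\leqslant5\kappa\rho^\gamma.\tag{8}$$

By (7) and (8), the contribution of the anchors to $W$ is

$$\sum_r n_rr^\gamma\leqslant\frac{10\kappa}{\sigma}(\Delta^\gamma+4W)\leqslant\frac{\Delta^\gamma+4W}{40}.$$

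The other vertices contribute at most $\Delta^\gamma/32$. It follows that $W\leqslant\Delta^\gamma/16$. Since every $\rho_h\leqslant\Delta$, the diameter is at most $2\sum_h\rho_h\leqslant2W\Delta^{1-\gamma}\leqslant\Delta/8$. $\square$

**Lemma 3** *Every block of $\Pi_\Delta$ has diameter at most $\Delta/4$. For any outcome of the marks, a probe $p\in\mathcal N$ is cut with probability at most $1024(1+\ln M)\,r_p/\Delta_p$.*

**Proof** Consider one experiment. If $p$ is assigned to a terminal, that terminal reaches every neighbor of $p$. An uncut neighbor is therefore assigned to the same terminal or to an earlier one, and by symmetry it is the same. Every terminal reaches itself. Thus a connected set of uncut vertices that contains a terminal is assigned to a single terminal. By Lemma 2, all its balls lie within $\Delta/8$ of the center of that terminal.

A block of $\Pi_\Delta$ with more than one point is the union of the balls of a connected set of probes in $\mathcal K$ of range at most $\Delta$. Apply the preceding paragraph to the experiment for the largest range in this set. This proves the first claim.

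Now fix $p$ and an experiment with $\Delta\geqslant\Delta_p$. Suppose that a terminal $p'\neq p$ reaches $p$ for some $\theta$. Apply Lemma 2 to a shortest path from $p'$ to $p$ with its last vertex removed. It shows that $p'$ is within $\Delta/8+r_p\leqslant\Delta/4$ of $p$. By Lemma 1, at most $\kappa Q\cdot Q^3=M$ terminals can reach $p$.

Sort these terminals by $\delta(\cdot,p)$. The $h$th one cuts $p$ only if $\theta$ lies in a certain interval of length $\lambda_p$ and it precedes the first $h-1$ in the random order. So this experiment cuts $p$ with probability at most

$$\frac{\lambda_p}{H}\sum_{h=1}^M\frac1h\leqslant128(1+\ln M)(r_p/\Delta)^\gamma.$$

Finally, $\Delta_p\leqslant Kr_p$ implies that the sum of $(r_p/\Delta)^\gamma$ over dyadic $\Delta\geqslant\Delta_p$ is at most $4(r_p/\Delta_p)^\gamma\leqslant8r_p/\Delta_p$. $\square$

In particular,

$$B_p\subseteq E_p\subseteq B(v_p,2r_p),\qquad\forall p\in\mathcal K.\tag{9}$$

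**Lemma 4** *For every probe $p$, the substitute $\pi(p)$ has the same kind as $p$ and satisfies $u_{\pi(p)}\leqslant u_p$. Its distance from $p$ is always at most $(\sigma+K)r_p$, and is at most $(\beta-2)r_p$ in expectation.*

**Proof** By construction, $\pi(p)\preceq p$. Let $p\in\mathcal N$ first. Some $p'\preceq p$ of $\mathcal C$ is within $Kr_p$ of $p$, so $\pi(p)$ is too.

Let $\mathcal E$ be the event that no anchor $p'\preceq p$ is within $\Gamma_p$ of $p$. It is impossible if $\Gamma_p=Kr_p$. Otherwise Step 3 provides $Q^3$ candidates, and none of them is marked with probability at most $e^{-Q}\leqslant1/Q$.

Condition on the marks of the kind of $p$, and take the first marked candidate. Within $\sigma r_p/2$ of it, $\mathcal N$ has no other probe of its kind and at most one probe of each other kind of radius $r_p$. It therefore fails to be isolated with probability at most $Q\cdot Q^{-2}$. Hence $\Pr[\mathcal E]\leqslant2/Q$.

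The number $\Gamma_p$ is not random, and $p$ can be cut only when it is not an anchor, in which case $\Delta_p=\Gamma_p$. By Lemma 3, the expected distance from $p$ to $\pi(p)$ is at most

$$\Gamma_p\Pr[p\text{ is cut}]+Kr_p\Pr[\mathcal E]\leqslant\big(1024(1+\ln M)+2\sigma\big)r_p.$$

For $p\notin\mathcal N$, both bounds increase by at most $\sigma r_p$. $\square$

**Lemma 5** *Given nonnegative rational numbers $\omega'_p$, a plan minimizing*

$$\Psi(S)=F(S)+\sum_{p=(v,a,r)\in\mathcal K}\omega'_p\,g_a(P_S(E_p))\tag{10}$$

*can be found in time $2^{O(kM)}$ times a polynomial in the input length.*

**Proof** The partitions $\Pi_\Delta$ are nested. Hence the pairs $(Y,\Delta)$ with $Y\in\Pi_\Delta$ form a forest, as $\Delta$ runs over the dyadic numbers from $r_0$ to the largest range. Its leaves are single points, because all ranges exceed $r_0$. Each $E_p$ lies in one block of $\Pi_{\Delta_p}$, and we charge the term of $p$ in (10) to that node. Opening costs are charged to the leaves.

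Call $p\in\mathcal K$ *pending* at $(Y,\Delta)$ if $r_p<\Delta\leqslant\Delta_p$ and $E_p$ meets $Y$. Since $\Pi_{r_p}$ refines $\Pi_\Delta$, the ball $B_p$ then meets $Y$ too. The centers of the pending probes of radius $r$ therefore form a set of diameter at most $\Delta/4+2r$.

If $r\leqslant\Delta/8$, Lemma 1 allows at most $Q^3$ pending probes of each kind. If $r>\Delta/8$, the diameter is below $4r\leqslant\sigma r$, which allows at most one. Thus at most $M$ probes are pending at any node.

The *state* of $(Y,\Delta)$ consists of $P_S(Y)$ and the sets $P_S(E_p\cap Y)$ for its pending probes. There are at most $2^{k(M+1)}$ states. Let $p$ be pending at $(Y,\Delta)$, and let $(Y',\Delta/2)$ be a child.

- If $r_p=\Delta/2$, then $E_p\cap Y'$ is empty or equals $Y'$.
- If $r_p<\Delta/2$, then $E_p\cap Y'$ is empty or $p$ is pending at the child.

So each entry of the state of a node is a union of entries of the states of its children.

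For each node and state, compute the least cost charged to its subtree. Distinct children contain disjoint sets of sites, so their tables can be combined one at a time by trying all pairs of states. The terms charged to the node itself are determined by its state. Taking the best state at every root minimizes (10). $\square$

We next choose the coefficients in (10). Consider a request $(v,a,w,R)$ and one of its radii $r$. Put $b_r=R$ if $r$ is its largest radius, and otherwise put

$$b_r=c\big(v,v_{\pi(v,a,2r)}\big)+4r.$$

Define two vectors indexed by the probes, both initially zero. For each request and each of its radii $r$, add $4\beta rw$ to the coordinate $(v,a,r)$ of $\omega$, and add $wb_r$ to the coordinate $\pi(v,a,r)$ of $\omega'$. Only $\omega'$ depends on the run of Algorithm D.

**Lemma 6** *We have $\mathbb E[\omega'\cdot u]\leqslant\frac12\,\omega\cdot u$. For every outcome of Algorithm D and every plan $S$,*

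$$F(S)+\Phi_1(S)\leqslant\Psi(S)\leqslant F(S)+\omega'\cdot g(S),\qquad\omega\cdot g(S)\leqslant8\Phi_\beta(S).\tag{11}$$

**Proof** We have $\mathbb E[b_r]\leqslant2\beta r$. For the largest radius this follows from its maximality, and for the others from Lemma 4. Since $0\leqslant u_{\pi(p)}\leqslant u_p$ in every outcome, the first claim follows.

Fix a request and $s\in[0,R]$. Let $r$ be its largest radius with $E_{\pi(v,a,r)}\subseteq B(v,s)$. Such a radius exists: by (9) and Lemma 4, every point of $E_{\pi(v,a,r_0)}$ is at distance less than 1 from $v$, hence at distance 0.

The integrand of $\Phi_1$ at $s$ is at most $g_a(P_S(E_{\pi(v,a,r)}))$. Moreover $s\leqslant b_r$. This is clear for the largest radius, and otherwise it follows from $E_{\pi(v,a,2r)}\subseteq B(v,b_r)$ and the choice of $r$. Integrating over $s$ gives the first inequality in (11). The second follows from $B_p\subseteq E_p$.

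For the last one, the intervals $(\beta r/2,\beta r]$ over the radii of a request are disjoint subsets of $[0,R]$. On the interval of $r$, the integrand of $\Phi_\beta$ is at least $g_{(v,a,r)}(S)$. $\square$

It remains to find a useful guess $u$. The possible entries of $\omega$ and $\omega'$ are sums of polynomially many numbers determined by the input, whatever $u$ is. We can therefore compute an integer $Z$ of polynomial length such that all entries are multiples of $1/Z$ and at most $Z$. Let $\varepsilon=1/(2nZ^2)$.

We use the central-cut ellipsoid method with finite precision [25, Theorem 3.2.1]. It maintains an ellipsoid containing the points of the initial ball that satisfy all cuts, and it reduces the volume below $\varepsilon^n$ in polynomially many steps.

**Algorithm R**

**Step 1** Start with a ball containing $[0,k+1]^n$.

**Step 2** Let $u$ be the center of the current ellipsoid. If some $u_p<0$, apply the cut $\{u':u'_p\geqslant u_p\}$ and go to Step 4.

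**Step 3** Repeat Algorithm D on $u$ until $\omega'\cdot u\leqslant\omega\cdot u$. Compute and record a plan minimizing $\Psi$. If $\omega'=\omega$, go to Step 5. Otherwise apply the cut $\{u':(\omega'-\omega)\cdot(u'-u)\geqslant0\}$.

**Step 4** If the volume is at least $\varepsilon^n$, return to Step 2.

**Step 5** Output the recorded plan with the least value of $F+\Phi_1$.

**Theorem 1** *Algorithm R always returns a plan $S$ such that, for every plan $O$,*

$$F(S)+\Phi_1(S)\leqslant F(O)+8\Phi_\beta(O),$$

*where $\beta=O(\log Q)$. Its expected running time is $2^{O(kQ^5)}$ times a polynomial in the input length.*

**Proof** By Lemma 6 and Markov's inequality, each trial in Step 3 succeeds with probability at least $1/2$. The running time now follows from Lemma 5.

Let $O^*$ minimize $F(O)+\omega\cdot g(O)$, and put $u^*=g(O^*)$. By (11), it suffices to show that some recorded plan satisfies

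$$F(S)+\Phi_1(S)\leqslant F(O^*)+\omega\cdot u^*.\tag{12}$$

Suppose that none does. Each recorded plan satisfies

$$F(S)+\Phi_1(S)\leqslant\Psi(S)\leqslant\Psi(O^*)\leqslant F(O^*)+\omega'\cdot u^*.$$

Hence $(\omega'-\omega)\cdot u^*>0$, and in particular $\omega'\neq\omega$. As $u^*$ is integral, this inner product is at least $1/Z$. Every $u'$ in the cube $u^*+[0,\varepsilon]^n$ thus satisfies

$$(\omega'-\omega)\cdot u'\geqslant1/Z-nZ\varepsilon>0\geqslant(\omega'-\omega)\cdot u.$$

So the cube survives every cut in Step 3. It is nonnegative, so it also survives every cut in Step 2. The final ellipsoid then has volume at least $\varepsilon^n$, a contradiction. $\square$

We now return to (P).

**Theorem 2** *For every fixed $k$, one can find in expected polynomial time a plan $S$ for the $k$-PUFLPFT such that $F(S)+C(S)\leqslant F(O)+\alpha C(O)$ for every plan $O$, where*

(i) *$\alpha=O(\log k)$ if every basket is a single product;*

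(ii) *$\alpha=O(\log(1+\min\{k,q\}))$ if there are no penalties;*

(iii) *$\alpha=O(\min\{\log(kq),\sqrt{k\log k}\})$ in general.*

*The implied constants are absolute. In* (i) *and* (ii)*, the expected time is $2^{k^{O(1)}}$ times a polynomial in the input length.*

**Proof** Discard the clients with zero penalty. Compute an upper bound $U$ on the cost of all plans of finite cost, and replace each infinite penalty by $\alpha U+1$. By assumption (d), a plan with the stated guarantee never pays this amount. So we may work with finite penalties.

(i) For each product, take the function indicating that it is missing. Give client $j$ one request with weight $w_j$ and horizon $e_j/w_j$. Then $\Phi_1=C$ and $\Phi_\beta\leqslant\beta C$, so Theorem 1 gives $\alpha=8\beta$.

(ii) If $q\geqslant k$, split the clients and apply (i). Otherwise take the function $g_D(P)=|D\setminus P|$ for each basket $D$. Give client $j$ one request with weight $w_j$ and horizon $(\alpha U+1)/w_j$. It contributes $\sum_{l\in D_j}\min\{\alpha U+1,w_jd_l(j,S)\}$ to $\Phi_1$, and again $\Phi_\beta\leqslant\beta\Phi_1$. Thus $\alpha=8\beta=O(\log(q+1))$.

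(iii) Let $L=1+\lfloor\log k\rfloor$. For each basket $D$ and each $h\in\{1,2,4,\ldots\}$ with $h\leqslant|D|$, take the function indicating that $|D\setminus P|\geqslant h$. There are at most $qL$ functions. For each such $h$, give client $j$ a request with weight $hw_j$ and horizon $e_j/(hw_j)$.

Let $d_{(h)}$ be the $h$th largest of the distances $d_l(j,S)$, $l\in D_j$. The requests of $j$ contribute $\sum_h\min\{e_j,\beta w_jhd_{(h)}\}$ to $\Phi_\beta(S)$. Grouping the sorted distances between consecutive powers of two gives

$$\sum_{l\in D_j}d_l(j,S)\leqslant\sum_h h\,d_{(h)}\leqslant2\sum_{l\in D_j}d_l(j,S).$$

Hence $C\leqslant\Phi_1$. In $\Phi_\beta(O)$, a client served by $O$ contributes at most $2\beta$ times its service cost, and a rejected client contributes at most $Le_j$. We obtain $\alpha=8\max\{2\beta,L\}=O(\log(kq))$.

For the other bound, let $m=\lceil\sqrt{k\log k}\rceil$ and divide $[k]$ into $\lceil k/m\rceil$ groups of at most $m$ products. Before forming the requests, split each basket along these groups, and give each nonempty part the full penalty $e_j$. We still have $C\leqslant\Phi_1$. There are now at most $k2^m$ baskets, so $\beta=O(m)$. A rejected client contributes at most $\lceil k/m\rceil Le_j=O(m)e_j$. Therefore $\alpha=O(m)$. $\square$

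## 4 Approximation Algorithm for the Non-exclusive $k$-PUFLPFT

A non-exclusive instance becomes an instance of (P) once each menu is closed under unions, with every union priced at its cheapest representation. This takes time $2^{O(k)}$ per site, up to polynomial factors. Hence Theorem 2 applies. We can do much better, because that theorem loses nothing on the opening cost and further facilities may now be added freely.

Assume that every basket is a single product. An instance without penalties is first split into this form. Let $\alpha=O(\log k)$ be the factor in Theorem 2(i), and let $\mu=\lceil\ln\alpha\rceil$.

**Algorithm A**

**Step 1** Multiply all opening costs by $\alpha$ and compute a plan $S$ by Theorem 2(i).

**Step 2** With the original costs, find an optimal solution $(x^*,y^*,z^*)$ of the linear relaxation of (P) without constraint (4).

**Step 3** Keep the facilities of $S$. In addition, open each type $T$ at each site $i$ independently with probability $\min\{1,\mu y^*_{iT}\}$.

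**Theorem 3** *For the non-exclusive $k$-PUFLPFT with single-product baskets or without penalties, Algorithm A has expected cost at most $\ln\ln k+O(1)$ times the optimum. Its expected running time is $2^{k^{O(1)}}$ times a polynomial in the input length.*

**Proof** Let OPT be the optimal value. Dividing the guarantee of Step 1 by $\alpha$ gives

$$F(S)+C(S)/\alpha\leqslant\mathrm{OPT}.\tag{13}$$

Let $F^*$ be the fractional opening cost, and let $C_j^*$ be the fractional service and penalty cost of client $j$. Then $F^*+\sum_jC^*_j\leqslant\mathrm{OPT}$. Step 3 adds an expected opening cost of at most $\mu F^*$.

For the analysis, give the pairs $(i,T)$ independent Poisson processes of rates $y^*_{iT}$ on $[0,\mu]$. Since $1-e^{-\mu y}\leqslant\min\{1,\mu y\}$, we can couple them with Step 3 so that every pair with an arrival is opened.

Fix a client $j$ with product $l$. For $T\ni l$, retain each arrival of $(i,T)$ with probability $x^*_{ljiT}/y^*_{iT}$. Add an independent process of rate $z_j^*$ that stands for rejection. By (2), the total rate is one. With probability $e^{-\mu}\leqslant1/\alpha$ there is no arrival, and $j$ pays at most its cost under $S$. Otherwise $j$ can follow the first arrival, at conditional expected cost $C_j^*$.

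By (13), the expected total cost is at most

$$F(S)+C(S)/\alpha+\mu F^*+\sum_jC_j^*\leqslant(1+\mu)\,\mathrm{OPT}.$$

Finally, $1+\mu=\ln\ln k+O(1)$. $\square$

## 5 Hardness of Approximation for the $k$-PUFLPFT

Both reductions keep $k$ fixed by reusing products at distant clients. Take a bipartite graph on $I\cup J$ of maximum degree at most $b$, where $b\geqslant2$, and take an integer $R\geqslant2$. Let $c$ be the graph distance truncated at $R$.

At most $b^{R+1}$ vertices lie within graph distance $R$ of any vertex. So if $k\geqslant b^{R+1}$, greedy coloring gives each client one product such that clients within graph distance $R$ of each other have different products. Every type at a site will consist of the products of a specified set of its neighbors, which the type is said to *cover*. Then:

($*$) A client covered by an open type is served at distance 1. For any other client, every supplier of its product is at distance $R$.

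Indeed, such a supplier is adjacent to another client with the same product, and the graph distance between the two clients exceeds $R$.

We use the following result [23]. A 3SAT-5 formula has three distinct variables in every clause and five occurrences of every variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3SAT-5 formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

**Theorem 4** *There is a constant $c_0>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the $k$-PUFLPFT within $c_0\log k$. This holds with single-product baskets, unit weights, no penalties, zero opening costs and at most two products in each type.*

**Proof** Take a 3SAT-5 formula with $m$ clauses. Replace the five occurrences of each variable by five new variables, joined by a cycle of five implications. The new formula has $4m$ clauses. Each variable occurs three times and each literal at most twice. If the original formula is satisfiable, so is the new one.

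A cycle that is not constant has a violated implication, and making it constant violates at most five further original clauses. In the negative case, every assignment therefore violates at least $\varepsilon_0m/5$ clauses of the new formula.

Let the variables be the sites and the clauses be the clients. Use their incidence graph, with $b=3$ and $R=\lfloor\log_3k\rfloor-1$. A site has one free type for each truth value, covering the clauses that this value satisfies. To ensure assumption (d), add for each product a free site that supplies it, at distance $R$ from all other points.

By ($*$), the optimum is at most $4m$ in the positive case and at least $\varepsilon_0mR/5$ in the negative case. The ratio is $\varepsilon_0R/20=\Omega(\log k)$. $\square$

The second reduction needs set cover instances in which both the sizes of the sets and the frequencies of the elements are bounded. We recall Feige's argument [23] in order to track both quantities.

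**Lemma 7** *For every sufficiently large integer $\tau$, there is an integer $b$ with $\ln b=(1+o(1))\tau$ for which the following problem is NP-hard. The input is an integer $\nu$ and a set system in which every set has at most $b$ elements and every element lies in between 1 and $b$ sets. One must distinguish the case that $\nu$ sets cover all elements from the case that every cover has more than $(\tau-1)\nu$ sets.*

**Proof** Apply $t$ parallel repetitions [26] to the clause–variable game of 3SAT-5. This gives a bipartite graph $(X,Y)$ with degree $3^t$ on $X$ and degree $5^t$ on $Y$. Vertices in $X$ have $7^t$ labels, and vertices in $Y$ have $2^t$ labels. Each edge $xy$ has a surjection $\varphi_{xy}$ from the former labels to the latter, and it is satisfied if $\varphi_{xy}$ maps the label of $x$ to that of $y$. For an absolute constant $c_1>0$ and every fixed $t$, it is NP-hard to distinguish the case that all edges can be satisfied from the case that at most a $2^{-c_1t}$ fraction can.

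Put $s=\lceil\sqrt\tau\rceil$, choose $t=O(\log\tau)$ with $2^{-c_1t}<s^{-4}\tau^{-3}$, and let

$$m=1+\big\lfloor(1-1/s)^{-s\tau}\,s\tau\ln(s2^t+1)\big\rfloor.$$

There are functions $h_{a'}:[m]\to[s]$, one for each label $a'$ on the side $Y$, with the following property. No collection of at most $s\tau$ sets $h_{a'}^{-1}(i)$ with distinct labels $a'$ covers $[m]$. Indeed, there are at most $(s2^t+1)^{s\tau}$ such collections, and for random functions each is a cover with probability at most $\exp(-m(1-1/s)^{s\tau})$. As $\tau$ is fixed, suitable functions can be found by enumeration.

The elements are the tuples $(y,x_1,\ldots,x_s,\xi)$, where $y\in Y$, each $x_i$ is a neighbor of $y$, and $\xi\in[m]$. There is one set for each $x\in X$ and each label $a$ of $x$. It contains such a tuple if $x_i=x$ for $i=h_{\varphi_{xy}(a)}(\xi)$.

By surjectivity, every element lies in some set. Sizes and frequencies are at most $b=ms5^{ts}$, and $\ln b=\tau+O(\sqrt\tau\log\tau)$. Let $\nu=|X|$. A labeling that satisfies all edges gives a cover with $\nu$ sets.

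Conversely, take a cover with at most $(\tau-1)\nu$ sets, and let $\Lambda(x)$ be the set of labels it uses at $x$. Choose $y$ uniformly, and then choose its neighbors $x_1,\ldots,x_s$ independently and uniformly. By Markov's inequality, $\sum_i|\Lambda(x_i)|\leqslant s\tau$ with probability at least $1/\tau$. In that event, the property of the functions $h_{a'}$ forces two distinct positions to have labels with the same projection.

Consequently, with probability at least $1/(\tau s^2)$, two independent random neighbors of a random $y$ have lists of size at most $s\tau$ that contain labels with the same projection.

Now label each $x$ uniformly from $\Lambda(x)$. Independently, label each $y$ by projecting a uniform label from the list of a uniform neighbor. Use an arbitrary label whenever a list is emp. The expected fraction of satisfied edges is at least $(\tau s^2)^{-1}(s\tau)^{-2}>2^{-c_1t}$. $\square$

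**Theorem 5** *For every sufficiently large fixed $k$, it is NP-hard to approximate the non-exclusive $k$-PUFLPFT within $(1-o(1))\ln\ln k$, where $o(1)$ refers to $k\to\infty$. This holds with single-product baskets, no penalties and one type of unit cost in each menu.*

**Proof** Take the incidence graph of an instance from Lemma 7, with the sets as sites and the elements as clients. Let $R=\tau b$ and give every client the weight $1/R$. The only type at a site costs 1 and covers all its neighbors.

In the positive case there are at most $\nu b$ elements, so the optimum is at most $\nu(1+1/\tau)$. In the negative case, consider any solution. By ($*$), every uncovered client pays at least 1. Adding one set for each such client produces a set cover, so the solution costs more than $(\tau-1)\nu$. The ratio between the two cases exceeds $\tau-2$.

The construction works whenever $k\geqslant b^{\tau b+1}$, and $\ln\ln(b^{\tau b+1})=(1+o(1))\tau$. Taking the largest admissible $\tau$ for the given $k$ completes the proof. $\square$

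Theorems 4 and 5 also exclude randomized algorithms with better ratios, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Concluding Remarks

For fixed $k$, and for single-product baskets or instances without penalties, the approximation threshold of the $k$-PUFLPFT is $\Theta(\log k)$. It falls to $(1+o(1))\ln\ln k$ when a site may open several types. Without penalties, the dependence on $k$ is caused entirely by differences between the baskets, since a common basket admits an absolute constant for arbitrary types.

Two questions about penalties remain. For arbitrary baskets that must be served in full or rejected, our bounds are $\Omega(\log k)$ and $O(\sqrt{k\log k})$. For a common basket with such penalties and arbitrary types, we do not know whether $O(\log k)$ can be reduced to a constant.
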